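\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof that Maximizing R\'enyi Entropy\\ Suffices for Reward-Free RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reward-free reinforcement learning (RL), one dataset must support planning for every reward function.
Zhang, Cai, Huang and Li bounded the size of such a dataset when it is collected by policies that maximize the R\'enyi entropy of order $\alpha\in(0,1)$ of the state-action distribution.
We give a short proof of their theorem in which the only concentration result is Hoeffding's inequality.
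The proof reads the optimality condition of the entropy as a negative moment bound and applies it directly to the error of the empirical transitions.
It needs no threshold for significant state-action pairs and no specialized concentration inequality over value functions.
It also gives a better bound: with $S$ states, $A$ actions and horizon $H$, accuracy $\epsilon$ is reached with $\tilde O(H^5S^2A/\epsilon^2)$ trajectories for every $\alpha\le 1/2$.
The original bound attains this rate only as $\alpha\to0$.
\end{abstract}

\section{Introduction}

An agent that collects its data before it learns its task has to prepare for all tasks at once.
This is the reward-free RL problem of \citet{jin}.
\citet{zhang} proposed to collect the data by maximizing R\'enyi entropy, and their main theorem (Theorem 3.1 there) bounds the number of trajectories after which planning succeeds.
Its proof adapts the analysis of Jin et al.
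It splits the state-action pairs into significant and insignificant ones, bounds a density ratio on the former, invokes a concentration inequality that is uniform over value functions, and tunes the threshold of the split.
This leads us to ask: \emph{How much of this machinery does the entropy objective need?}

Several works measure coverage by an average of density ratios instead of a maximum.
\citet{li} maximize a log-barrier over state-action distributions, in the tradition of optimal design \citep{kw}, and \citet{amortila} develop an average notion of coverage for large state spaces.
The argument closest to ours is an informal calculation of \citet[Section 3.3]{ridel}, which combines the optimality condition of the log-barrier with the value difference identity and the Cauchy--Schwarz inequality.
These works study other exploratory policies, so their guarantees do not cover the R\'enyi maximizers.
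We know of no earlier proof of the theorem of Zhang et al.\ other than the original.

We follow the outline of Ridel and Cohen, with two changes.
First, R\'enyi entropy controls the inverse visitation probability only through its moment of order $1-\alpha$.
We show that this is enough, because a total variation distance is at most one.
Second, we average Hoeffding's bound over the exact law of the visit count instead of replacing the count by its mean.
As a result, rarely visited pairs need no separate treatment.

This paper makes two contributions:
\begin{itemize}
\item (Section \ref{sec:main}) We state a bound that implies the theorem of Zhang et al.\ with the constant $c=4$, for all $\alpha\in(0,1)$, all $\epsilon>0$ and all rewards simultaneously.
\item (Appendix \ref{app:proof}) We prove it from two short lemmas, both of which are proved in full.
\end{itemize}

\section{Preliminary}

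We work in the episodic setting of \citet{zhang}.
There are $S$ states, $A$ actions and $n:=SA$ state-action pairs.
The horizon is $H$, and the initial distribution $\mu$ and the transition kernels $\PP_1,\dots,\PP_H$ are unknown.
A policy $\pi$ takes action $a$ in state $s$ at step $h$ with probability $\pi(a|s,h)$, and $d_h^\pi$ is the resulting law of $(s_h,a_h)$.
A reward function $r=(r_h)_{h\in[H]}$ takes values in $[0,1]$, and $J(\pi;r):=\E_\pi\sum_{h=1}^H r_h(s_h,a_h)$.
A policy is $\epsilon$-optimal if its value is within $\epsilon$ of $\max_\pi J(\pi;r)$.

Throughout, $0<\alpha<1$, as in the original proof.
The R\'enyi entropy of a distribution $d$ is $H_\alpha(d):=\frac1{1-\alpha}\log\sum_i d_i^\alpha$.
For each $h\in[H]$, fix any $\pi^{(h)}\in\arg\max_\pi H_\alpha(d_h^\pi)$.
The dataset $\mathcal M$ consists of $M$ independent trajectories, each generated by a uniformly chosen member of $\pi^{(1)},\dots,\pi^{(H)}$.

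The \emph{empirical planner} takes $\hat\PP_h(\cdot|s,a)$ to be the empirical law of the next state among the trajectories that visit $(s,a)$ at step $h$, or an arbitrary distribution if there are none.
Given $r$, it returns the policy $\hat\pi$ computed by backward induction on $(\hat\PP,r)$.
This policy is optimal in the empirical model from every initial state, so the planner does not need $\mu$.

The total variation distance is $\TV(P,Q):=\max_B\,(P(B)-Q(B))$, where $B$ ranges over sets of states.
It satisfies $|\E_PV-\E_QV|\le H\cdot\TV(P,Q)$ whenever $0\le V\le H$.
The inequality of \citet{hoeffding} states that the mean $\bar X$ of $N$ i.i.d.\ random variables in $[0,1]$ satisfies $\Pr(\bar X-\E\bar X>t)\le e^{-2Nt^2}$ for all $t\ge0$.

\section{The guarantee for the planning phase}
\label{sec:main}

We first explain where the simplification comes from and then state the result.

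\medskip\noindent
\textbf{Why use a negative moment?}
Let $z=d_h^{\pi^{(h)}}$, and let $x=d_h^\pi$ for any policy $\pi$.
First-order optimality of $z$ gives
\begin{equation}
\label{eq:moment}
\sum_{i:\,z_i>0}x_i\,z_i^{\alpha-1}\;\le\;\sum_i z_i^\alpha\;\le\;n^{1-\alpha}.
\end{equation}
This inequality already appears in the proof of Lemma C.4 of \citet{zhang}, who keep a single term of the left side in order to bound $x_i/z_i$.
Their ratio bound degrades as $x_i\to0$, which is why they need a threshold.
It also charges the whole right side to each of the $n$ pairs, a loss that they offset with a sharper concentration inequality.
We keep the entire sum.
The estimation error at pair $i$ scales as $z_i^{-1/2}$ and is capped at one, so \eqref{eq:moment} bounds its mean under every policy directly.

\medskip\noindent
\textbf{The sample complexity bound.}
The two powers $1/2$ and $1-\alpha$ lead to the exponent
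\[
\kappa:=\max\Big\{2,\ \frac1{1-\alpha}\Big\}.
\]

\begin{theorem}
\label{thm:main}
Let $\epsilon>0$, $p\in(0,1)$ and $\iota:=\log(3SA/p)$. Suppose that
\begin{equation}
\label{eq:M}
M\;\ge\;4HS^2A\Big(\frac{H^2}{\epsilon}\Big)^{\kappa}\iota .
\end{equation}
Then, with probability at least $1-p$, the empirical planner returns a $2\epsilon$-optimal policy for all reward functions simultaneously.
\end{theorem}

\begin{corollary}[Theorem 3.1 of Zhang et al., with $c=4$]
\label{cor:zhang}
Let $\epsilon>0$, $p\in(0,1)$ and $\beta:=\frac{\alpha}{2(1-\alpha)}$. Suppose that
\begin{equation}
\label{eq:old}
M\;\ge\;4\Big(\frac{H^2SA}{\epsilon}\Big)^{2(\beta+1)}\frac HA\,\log\frac{SAH}{p\epsilon}.
\end{equation}
Then, with probability at least $1-p$, the empirical planner returns a $3\epsilon$-optimal policy for all reward functions simultaneously.
\end{corollary}

Both statements are proved in Appendix \ref{app:proof}.
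The spare $\epsilon$ in the corollary allows backward induction to be replaced by any $\epsilon$-accurate solver of the empirical model, as in the original paper.
In \eqref{eq:M}, the dependence on $S$ and $A$ is the same for every $\alpha$.
At $\alpha=1/2$, the value used in the main experiments of Zhang et al., \eqref{eq:old} asks for $\tilde O(H^7S^3A^2/\epsilon^3)$ trajectories and \eqref{eq:M} for $\tilde O(H^5S^2A/\epsilon^2)$, where $\tilde O$ omits logarithms.

\section{Conclusion}

The guarantee for R\'enyi entropy exploration follows from the optimality condition of the objective and Hoeffding's inequality.
Using the whole of that condition both shortens the proof and improves the bound.
As in the original theorem, the maximizing policies are taken as given, and the cost of learning them is not counted.

\begin{thebibliography}{11}

\bibitem[Amortila et al.(2024)]{amortila}
Amortila, P.; Foster, D.~J.; and Krishnamurthy, A. 2024.
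Scalable online exploration via coverability.
In \emph{International Conference on Machine Learning}. arXiv:2403.06571.

\bibitem[Hazan et al.(2019)]{hazan}
Hazan, E.; Kakade, S.; Singh, K.; and Van Soest, A. 2019.
Provably efficient maximum entropy exploration.
In \emph{International Conference on Machine Learning}, 2681--2691.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. 1963.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58: 13--30.

\bibitem[Jin et al.(2020)]{jin}
Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020.
Reward-free exploration for reinforcement learning.
In \emph{International Conference on Machine Learning}, 4870--4879.

\bibitem[Kearns and Singh(2002)]{kearns}
Kearns, M.; and Singh, S. 2002.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning} 49: 209--232.

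\bibitem[Kiefer and Wolfowitz(1960)]{kw}
Kiefer, J.; and Wolfowitz, J. 1960.
The equivalence of two extremum problems.
\emph{Canadian Journal of Mathematics} 12: 363--366.

\bibitem[Li et al.(2024)]{li}
Li, G.; Yan, Y.; Chen, Y.; and Fan, J. 2024.
Minimax-optimal reward-agnostic exploration in reinforcement learning.
In \emph{Conference on Learning Theory}. arXiv:2304.07278.

\bibitem[Puterman(1994)]{puterman}
Puterman, M.~L. 1994.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.

\bibitem[Ridel and Cohen(2026)]{ridel}
Ridel, O.; and Cohen, A. 2026.
Improved bounds for reward-agnostic and reward-free exploration.
arXiv:2602.16363.

\bibitem[Weissman et al.(2003)]{weissman}
Weissman, T.; Ordentlich, E.; Seroussi, G.; Verd\'u, S.; and Weinberger, M.~J. 2003.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Laboratories.

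\bibitem[Zhang et al.(2021)]{zhang}
Zhang, C.; Cai, Y.; Huang, L.; and Li, J. 2021.
Exploration by maximizing R\'enyi entropy for reward-free RL framework.
In \emph{AAAI Conference on Artificial Intelligence}. arXiv:2006.06193.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

For each step $h$, define
\[
z_h:=d_h^{\pi^{(h)}},\qquad
g_h(s,a):=\TV\big(\hat\PP_h(\cdot|s,a),\,\PP_h(\cdot|s,a)\big),\qquad
W_h:=\max_{s,a}\,z_h(s,a)\,g_h(s,a)^2 .
\]
We first deduce the theorem from the two lemmas that follow it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with the usual simulation argument \citep{kearns}.
Fix $\pi$ and $r$.
Let $\hat V_h\in[0,H]$ be the value function of $\pi$ in the model $(\hat\PP,r)$, with $\hat V_{H+1}=0$, and let $\hat J(\pi;r):=\E_{s\sim\mu}\hat V_1(s)$.
Write $\PP_hV(s,a)$ for the mean of $V$ under $\PP_h(\cdot|s,a)$, and $\E_\pi$ for the expectation over a fresh trajectory of $\pi$ in the true environment.
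The Bellman equation for $\hat V$ gives
\[
\E_\pi\big[\hat V_h(s_h)-\hat V_{h+1}(s_{h+1})-r_h(s_h,a_h)\big]
=\E_\pi\big[(\hat\PP_h-\PP_h)\hat V_{h+1}(s_h,a_h)\big].
\]
The left sides sum over $h$ to $\hat J(\pi;r)-J(\pi;r)$.
Hence, on the event of Lemma \ref{lem:conc},
\[
|\hat J(\pi;r)-J(\pi;r)|
\le H\sum_{h=1}^H\E_{d_h^\pi}[g_h]
\le H\sum_{h=1}^H(nW_h)^{1/\kappa}
\le H^2\Big(\frac{4HS^2A\,\iota}{M}\Big)^{1/\kappa}
\le\epsilon .
\]
The second inequality is Lemma \ref{lem:cover}, the third uses the concavity of $w\mapsto w^{1/\kappa}$ and Lemma \ref{lem:conc}, and the last is \eqref{eq:M}.
The event depends on neither $\pi$ nor $r$.
On it, for every $r$ and every $\pi$,
\[
J(\hat\pi;r)\ge\hat J(\hat\pi;r)-\epsilon\ge\hat J(\pi;r)-\epsilon\ge J(\pi;r)-2\epsilon. \qedhere
\]
\end{proof}

The first lemma holds for every dataset.
Its proof begins with the classical fact that the feasible state-action distributions form a convex set \citep{puterman,hazan}.

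\begin{lemma}
\label{lem:cover}
For every policy $\pi$ and every step $h$, we have $\E_{d_h^\pi}[g_h]\le(nW_h)^{1/\kappa}$.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$, the mixtures $y_t:=(1-\lambda)d_t^{\pi^{(h)}}+\lambda d_t^\pi$ inherit the linear equations
\[
\sum_a y_1(s,a)=\mu(s),\qquad
\sum_{a'}y_{t+1}(s',a')=\sum_{s,a}y_t(s,a)\,\PP_t(s'|s,a).
\]
By induction on $t$, the policy $\sigma(a|s,t)\propto y_t(s,a)$, defined arbitrarily where $y_t(s,\cdot)=0$, therefore has $d_t^\sigma=y_t$.

Write $x:=d_h^\pi$ and $z:=z_h$.
Since $y_h$ is feasible and $z$ maximizes $H_\alpha$, the function $f(\lambda):=\sum_i((1-\lambda)z_i+\lambda x_i)^\alpha$ on $[0,1]$ is maximized at $0$.
A pair with $z_i=0<x_i$ would make its right derivative at $0$ equal to $+\infty$, so $x$ is supported on $\{i:z_i>0\}$.
Thus $0\ge f'(0)=\alpha\sum_{i:\,z_i>0}z_i^{\alpha-1}(x_i-z_i)$.
Concavity gives $\sum_iz_i^\alpha\le n^{1-\alpha}$, and \eqref{eq:moment} follows.

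Let $q:=\kappa(1-\alpha)=\max\{2(1-\alpha),1\}$.
We use in turn Jensen's inequality, $g_h\le1$, the definition of $W_h$, and \eqref{eq:moment}:
\[
\big(\E_x[g_h]\big)^q
\le\E_x\big[g_h^{\,q}\big]
\le\E_x\big[g_h^{2(1-\alpha)}\big]
\le W_h^{1-\alpha}\sum_{i:\,z_i>0}x_i\,z_i^{\alpha-1}
\le(nW_h)^{1-\alpha}.
\]
Taking $q$-th roots proves the claim.
\end{proof}

The second lemma uses the standard union bound over sets of states \citep{weissman}.

\begin{lemma}
\label{lem:conc}
With probability at least $1-p$, we have $\frac1H\sum_{h=1}^HW_h\le 4HS\iota/M$.
\end{lemma}

\begin{proof}
Fix $(s,a,h)$.
The number $N$ of trajectories that visit $(s,a)$ at step $h$ is binomial with parameters $M$ and $\nu\ge z_h(s,a)/H$.
Given which trajectories these are, their next states are i.i.d.\ with law $\PP_h(\cdot|s,a)$, by independence and the Markov property.
Hoeffding's inequality for each of the $2^S$ sets of states gives $\Pr(g_h(s,a)>t\mid N)\le2^Se^{-2Nt^2}$, which holds trivially for $N=0$ as well.
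For $t\in[0,1]$ we have $1-e^{-2t^2}\ge t^2/2$, so averaging over $N$ yields
\[
\Pr\big(g_h(s,a)>t\big)
\le2^S\big(1-\nu(1-e^{-2t^2})\big)^M
\le2^S\exp\Big(-\frac{M\,z_h(s,a)\,t^2}{2H}\Big).
\]
For $t>1$ the probability is zero, so the final bound holds for all $t\ge0$.

Put $Y_h:=MW_h/(2H)$.
A union bound over the pairs with $z_h(s,a)>0$ gives $\Pr(Y_h>u)\le2^Sn\,e^{-u}$ for all $u\ge0$.
Integrating over $u\ge L:=\log(2^Sn/p)$ gives $\E(Y_h-L)_+\le p$.
By Markov's inequality, $\frac1H\sum_h(Y_h-L)_+\le1$ with probability at least $1-p$.
On this event, $\frac1H\sum_hY_h\le L+1\le S+\iota\le2S\iota$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zhang}]
If $\epsilon\ge H/3$, every policy is $3\epsilon$-optimal.
Otherwise $H^2/\epsilon\ge1$ and $\log\frac{SAH}{p\epsilon}\ge\iota$.
Since $2(\beta+1)=1+\frac1{1-\alpha}\ge\kappa\ge2$, the right side of \eqref{eq:old} is at least $4(H^2/\epsilon)^\kappa(SA)^2(H/A)\,\iota$.
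This is the right side of \eqref{eq:M}, so Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
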